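# Complexity of computing influence in simple games of given dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing Banzhaf values from the list of minimal winning coalitions of a simple game is #P-complete. We show that the difficulty is controlled by the dimension of the game. For a game with $n$ players, $m$ minimal winning coalitions and dimension $d$, the Banzhaf indices, Shapley-Shubik indices, Chow parameters and maximal losing coalitions can be computed from that list alone in time $(nm)^{O(1+\log d)}$. The algorithm is given neither $d$ nor any weights. Under the Exponential Time Hypothesis (ETH), $\log d$ cannot be replaced by $o(\log d)$ for Banzhaf values, Shapley-Shubik indices or Chow parameters. If the maximal losing coalitions or a multiple weighted representation are also supplied, the time is $2^{O(d)}$ times a polynomial. This is polynomial for $d=O(\log m)$, and under ETH the range cannot be extended to any $\omega(\log m)$. We also obtain polynomial algorithms, from the list alone, for intersections of a fixed number of linear games and for games whose minimal blocking coalitions have bounded size.

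## 1 Introduction

### 1.1 Overview

Aziz [3] compared the representations of a simple game by how hard they make it to measure the influence of a player. The list $W$ of all winning coalitions makes this easy. The list $W^m$ of minimal winning coalitions does not: computing Banzhaf values is #P-complete [3], and so is computing Shapley-Shubik values [4]. Aziz suggested that compact representations may have to be unravelled before they yield such information, and called for a closer study of transformations between representations.

For linear games, which include weighted voting games, $W^m$ is enough. The maximal losing coalitions can be listed in polynomial time [21], and the winning coalitions can be counted by a disjoint-product expansion [5]. Both methods follow the desirability ordering of the players. However, many voting rules combine several weighted votes, and an intersection of two weighted voting games may already have no desirability ordering [3, Example 5.2].

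Every simple game is an intersection of weighted voting games, and the least number needed is its *dimension* $d$. Write $n$ for the number of players and $m=|W^m|$. Our main result is that the classical power indices of every simple game can be computed from $W^m$ alone in time
$$(nm)^{O(1+\log d)}.$$
This is polynomial in every fixed dimension, and quasi-polynomial when $d$ is polynomial in $n$ and $m$. Under ETH, no algorithm has exponent $O(1)+o(\log d)$ on all simple games.

We know of two earlier approaches beyond linear games. Generating functions [2] require the weights and take time depending on their magnitude. Alternatively, the bound of Boros et al. [9] on maximal losing coalitions can be combined with dualization [15] and the decision trees of Ehrenfeucht and Haussler [14]. The resulting bound is quasi-polynomial, with an exponent that grows with the input size even for $d=2$.

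Finding the dimension is NP-hard for multiple weighted voting games [13], and our algorithm never looks for a weighted representation. It first finds the maximal losing coalitions from a linear program that imitates the unknown desirability orderings of the components. It then uses the two lists to express the game as a product of small matrices.

### 1.2 Outline

Section 2 fixes notation. Section 3 transforms minimal winning coalitions into maximal losing coalitions. Section 4 bounds the rank of a game in terms of its dimension. The algorithms for power indices are in Section 5, and the lower bounds are in Section 6. Section 7 tabulates the results and states what remains open.

## 2 Background

### 2.1 Definitions

Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and logarithms have base 2 unless indicated. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

**Definitions 2.1.** A *simple game* is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition *wins* if its value is 1 and *loses* otherwise. The families of winning, minimal winning (MWC) and maximal losing coalitions are $W$, $W^m$ and $L^M$. A coalition is *blocking* if its complement loses. Thus a coalition wins exactly when it meets every minimal blocking coalition. A *subcube* is a family $\{S:A\subseteq S\subseteq B\}$.

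**Definitions 2.2.** In a *weighted voting game* (WVG) $[q;w_1,\dots,w_n]$ the weights are nonnegative, and $S$ wins when $w(S)=\sum_{i\in S}w_i\ge q$. A *multiple weighted voting game* (MWVG) is an intersection $v_1\wedge\dots\wedge v_d$ of WVGs, called its *components*. The *dimension* of $v$ is the least number of components of a MWVG equal to $v$.

Meeting a given coalition is a weighted condition. The dimension is therefore at most the number of minimal blocking coalitions.

**Definitions 2.3.** Player $i$ is *critical* in $S$ if $S$ wins and $S-i$ loses. Let $c_{i,s}$ count the coalitions of size $s$ in which $i$ is critical. The *Banzhaf value* and the *Shapley-Shubik value* of $i$ are
$$\eta_i=\sum_s c_{i,s},\qquad \kappa_i=\sum_s (s-1)!\,(n-s)!\,c_{i,s}.$$
The corresponding *indices* are $\eta_i/\sum_j\eta_j$ and $\phi_i=\kappa_i/n!$. The *Chow parameters* are $|W|$ and the numbers $|W_i|$ of winning coalitions containing $i$.

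**Name**: INFLUENCE
**Instance**: A simple game, in one or more specified representations.
**Output**: Its Chow parameters, and the Banzhaf and Shapley-Shubik values and indices of all players.

When several representations are supplied, they are assumed to describe the same game. All our algorithms are deterministic and exact.

### 2.2 Desirability and linear games

**Definitions 2.4.** Player $i$ is *at least as desirable* as $j$ if $v(S+i)\ge v(S+j)$ for every $S\subseteq N\setminus\{i,j\}$. A game is *linear* if every two players are comparable in this sense.

For a linear game $v_t$ we fix a strict total order $<_t$ such that $j<_t i$ implies that $i$ is at least as desirable as $j$. For a WVG it suffices to sort by weight. We use only the following consequence:

$$X\text{ wins in }v_t,\quad y\in X,\quad z\notin X-y,\quad y\le_t z\quad\Longrightarrow\quad X-y+z\text{ wins in }v_t. \tag{1}$$

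## 3 Transforming representations

Passing from $W^m$ to $L^M$ is the monotone dualization problem. It can be solved in time quasi-polynomial in the sizes of the input and output [15]; see [22] for a recent improvement of the exponent. Under ETH it cannot be solved in time polynomial in these sizes [20]. When a MWVG is supplied, the problem is easy, as Boros et al. observed.

**Lemma 3.1** ([9]). *If $v$ is an intersection of $d$ linear games, then $|L^M|\le dnm$. Given $W^m$ and the $d$ orders, $L^M$ can be computed in polynomial time.*

*Proof.* Let $Y\in L^M$ lose in $v_t$. Let $j$ be the $<_t$-least player outside $Y$, and choose a MWC $X\subseteq Y+j$. Then $j\in X$. No player $i>_tj$ lies in $Y\setminus X$, since by (1) the subset $X-j+i$ of $Y$ would win in $v_t$. Hence $Y=(X-j)\cup\{i:i<_tj\}$. It remains to test these $dnm$ candidates. □

We now dispense with the orders. Regard the components as voters who rank the players. It is known that any electorate has a committee of constant size to which no outside candidate is preferred by a majority [17, 11]. We adapt the lottery argument behind that result. The point is that it needs only a few linear inequalities between vote counts, so *any* solution of those inequalities can replace the unknown electorate. The recursion by repeated shrinking is in the spirit of [10].

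A *piece* is a pair $(X,y)$ with $y\in X\in W^m$. Put $\mathcal S_0=\{\emptyset\}$. Let $\mathcal S_{i+1}$ consist of $\mathcal S_i$ and all coalitions
$$S\cup(X-y)\cup(X'-y')\cup\{u\},$$
where $S\in\mathcal S_i$, $(X,y)$ and $(X',y')$ are pieces, and $u\in N$. Then $|\mathcal S_i|\le(1+n^3m^2)^i$.

**Definition 3.2.** For an integer $R\ge0$, the linear system $\Sigma_R$ has a variable $D(S)$ for each $S\in\mathcal S_{R+1}$. It also has variables $E_S(x,y)$ and $F_S(x;y,z)$ for each $S\in\mathcal S_R$ and all players $x,y,z$, not necessarily distinct. Its constraints are as follows.

- **(a)** $D(\emptyset)\le(6/5)^R$.
- **(b)** $D(S)\ge1$ for every losing $S\in\mathcal S_{R+1}$.
- **(c)** $E_S(x,y)+E_S(y,x)\le D(S)$.
- **(d)** $F_S(x;y,z)+F_S(y;z,x)+F_S(z;x,y)\le D(S)$.
- **(e)** For all pieces $(X,y)$, $(X',y')$, all $x$, and all $z\notin(X-y)\cup(X'-y')$,
$$D\big(S\cup(X-y)\cup(X'-y')\cup\{z\}\big)\le E_S(z,x)+F_S(x;y,y').$$

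Constraints (c)–(e) are imposed for every $S\in\mathcal S_R$. The system can be written down from $W^m$ in time $(nm)^{O(R+1)}$.

**Lemma 3.3.** *If $v$ is an intersection of $d\le(6/5)^R$ linear games, then $\Sigma_R$ is feasible.*

*Proof.* Write $v=v_1\wedge\dots\wedge v_d$, and let $I(S)=\{t:v_t(S)=0\}$. Set
$$D(S)=|I(S)|,\qquad E_S(x,y)=|\{t\in I(S):x<_ty\}|,$$
$$F_S(x;y,z)=|\{t\in I(S):x<_ty\text{ and }x<_tz\}|.$$
Constraints (a) and (b) are immediate. In (c) and (d), each $t\in I(S)$ is counted at most once on the left.

For (e), suppose that the coalition on the left loses in $v_t$. Then $t\in I(S)$. Both $X$ and $X'$ win in $v_t$, so (1) gives $z<_ty$ and $z<_ty'$. If $z<_tx$, then $t$ is counted by $E_S(z,x)$. Otherwise $x\le_tz$, and $t$ is counted by $F_S(x;y,y')$. □

The next lemma makes no assumption on the game.

**Lemma 3.4.** *Let $(D,E,F)$ be any solution of $\Sigma_R$. Every maximal losing coalition has the form*
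$$\{u\in N: D(T+u)>\tfrac56D(S)\},\qquad T=S\cup(X-y)\cup(X'-y'), \tag{2}$$
*for some $S\in\mathcal S_R$ and some pieces $(X,y)$, $(X',y')$.*

*Proof.* Let $Y\in L^M$ and $C=N\setminus Y$, which is nonempty. For each $y\in C$ choose a MWC $X_y\subseteq Y+y$. Then $y\in X_y$ and $X_y-y\subseteq Y$.

Consider any $S\in\mathcal S_R$ with $S\subseteq Y$. If $z$ and $x$ are drawn independently from the same distribution on $C$, then by (c) the expectation of $E_S(z,x)$ is at most $D(S)/2$. By the minimax theorem, there is therefore a distribution $\pi$ on $C$ such that
$$\mathbb E_{x\sim\pi}\,E_S(z,x)\le \tfrac12D(S)\qquad\text{for every }z\in C.$$
If $x,y,y'$ are drawn independently from $\pi$, then by (d) the expectation of $F_S(x;y,y')$ is at most $D(S)/3$. Fix $y,y'\in C$ with
$$\mathbb E_{x\sim\pi}\,F_S(x;y,y')\le\tfrac13D(S).$$
Put $T=S\cup(X_y-y)\cup(X_{y'}-y')$, which is a subset of $Y$. Averaging (e) over $x\sim\pi$ gives
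$$D(T+z)\le\tfrac56D(S)\qquad\text{for every }z\in C.$$
Consequently either $Y$ is the set (2), or some $u\in Y$ satisfies $D(T+u)\le\frac56D(S)$. In the second case, replace $S$ by $T+u$, which is still a subset of $Y$.

Start this process at $S=\emptyset$. After $i$ replacements we have $S\in\mathcal S_i$ and, by (a), $D(S)\le(6/5)^{R-i}$. After $R+1$ replacements we would have a losing coalition in $\mathcal S_{R+1}$ with $D(S)<1$, contrary to (b). So the first case occurs for some $S\in\mathcal S_R$. □

**Algorithm 1** Maximal-losing-coalitions

**Input:** $(N,W^m)$. **Output:** $L^M$.

1. Solve $\Sigma_R$ for $R=0,1,2,\dots$ until a solution is found.
2. Form all the sets (2) for that solution.
3. Return those that are maximal losing coalitions.

**Theorem 3.5.** *Algorithm 1 is correct for every simple game. If the game is an intersection of $d$ linear games, in particular if it has dimension $d$, the algorithm takes time $(nm)^{O(1+\log d)}$.*

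*Proof.* Correctness is Lemma 3.4. By Lemma 3.3, the search stops at some $R\le\lceil\log_{6/5}d\rceil$. Each system has size $(nm)^{O(R+1)}$, and linear programming takes polynomial time. □

The same argument unravels a MWVG.

**Corollary 3.6.** *Given a MWVG with $d$ components, $W^m$ can be listed in time $(nm)^{O(1+\log d)}$ times a polynomial in the input size.*

*Proof.* Suppose that a nonempty family $\mathcal X\subseteq W^m$ has been found, and let $g\le v$ be the game with MWCs $\mathcal X$. Form $\Sigma_R$ for $g$, with $R=\lceil\log_{6/5}d\rceil$. Evaluate the counts in the proof of Lemma 3.3 using the given components of $v$. They satisfy every constraint except possibly (b).

If (b) fails, we have a coalition that loses in $g$ and wins in $v$. Otherwise Lemma 3.4 lists the maximal losing coalitions of $g$. Either one of them wins in $v$, or $g=v$. A coalition that loses in $g$ and wins in $v$ can be shrunk to a new MWC of $v$. There are at most $m$ rounds. □

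## 4 Rank of simple games

**Definition 4.1.** For $Q\subseteq N$, consider the matrix with rows $A\subseteq Q$, columns $B\subseteq N\setminus Q$ and entries $v(A\cup B)$. The *rank* $\rho(v)$ is the largest rank of such a matrix over the rationals.

To bound the rank we use multidimensional divide-and-conquer [7]. The object being halved is a set of certificates, as in the protocol of Aho, Ullman and Yannakakis [1]. Inequalities between vectors are coordinatewise.

**Lemma 4.2.** *Let $\mathcal A,\mathcal B,P$ be finite families of points in $\mathbb R^d$, with $|P|<2^{\lambda+1}$ for an integer $\lambda\ge0$. Suppose that whenever $a\in\mathcal A$, $b\in\mathcal B$ and $a\ge b$, some $p\in P$ satisfies $a\ge p\ge b$. Then the 0/1 matrix recording whether $a\ge b$ has rank at most $2^\lambda\binom{\lambda+d}{d}$.*

*Proof.* We use induction on $\lambda+d$. The matrix is zero if $P$ is empty, and has rank at most 1 if $d=0$. Otherwise choose $\theta$ so that at most $|P|/2$ points have $p_d<\theta$ and at most $|P|/2$ have $p_d>\theta$. Every entry 1 lies in one of three disjoint blocks:

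1. $a_d<\theta$ and $b_d<\theta$;
2. $a_d>\theta$ and $b_d>\theta$;
3. $a_d\ge\theta$ and $b_d\le\theta$.

The first block satisfies the hypothesis using only the points with $p_d<\theta$, and the second using only those with $p_d>\theta$. In the third block the last coordinate can be deleted.

If $\lambda=0$, the first two blocks are zero and the third has rank at most 1. If $\lambda\ge1$, the three ranks sum to at most
$$2\cdot2^{\lambda-1}\binom{\lambda-1+d}{d}+2^\lambda\binom{\lambda+d-1}{d-1}=2^\lambda\binom{\lambda+d}{d}.\qquad\square$$

**Theorem 4.3.** *A game of dimension $d$ satisfies*
$$\rho(v)\le m\binom{d+\lfloor\log m\rfloor}{d}\le\min\{\,2^dm^2,\;m^{1+\log(d+1)}\,\}.$$

*Proof.* Take a MWVG for $v$ with $d$ components. Let $w(S)\in\mathbb R^d$ be the vector of weights of $S$, and let $q$ be the vector of quotas. Fix $Q\subseteq N$. Assign the point $a=w(A)$ to row $A$ and the point $b=q-w(B)$ to column $B$. Then $A\cup B$ wins exactly when $a\ge b$. In that case it contains a MWC $X$, and
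$$a\ge w(X\cap Q)\ge q-w(X\setminus Q)\ge b.$$
Apply Lemma 4.2 with $P=\{w(X\cap Q):X\in W^m\}$ and $\lambda=\lfloor\log m\rfloor$. Finally, $\binom{d+\lambda}{d}$ is at most both $2^{d+\lambda}$ and $(d+1)^\lambda$. □

Linear games can have arbitrarily large dimension, so their intersections need a separate bound.

**Proposition 4.4.** *An intersection of $d$ linear games satisfies $\rho(v)\le(nm+1)^d$.*

*Proof.* Write $v=v_1\wedge v'$, where $v'$ is the intersection of the remaining games. Number the players from most to least desirable in $v_1$. Build a decision tree that asks about the players in this order. Stop at a node if, on its subcube, $v$ is identically zero or coincides with $v'$.

Consider a node of depth $j$ where we do not stop. Its subcube contains a coalition that wins in $v'$ and loses in $v_1$, and the largest coalition of the subcube wins in $v$. By adding players one at a time, we find $T$ in the subcube and $z>j$ such that $T$ loses in $v_1$ and $T+z$ wins in $v$. Choose a MWC $X\subseteq T+z$ of $v$. Then $z\in X$.

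If some $y\le j$ belonged to $T\setminus X$, then $X-z+y\subseteq T$ would win in $v_1$ by (1). Hence $X$ agrees with all $j$ answers leading to the node. There are therefore at most $m$ internal nodes at each depth $j<n$, and at most $nm+1$ leaves.

Restriction to a subcube preserves linearity and does not increase the number of MWCs; here we allow constant functions. Repeating the argument for each component partitions $2^N$ into at most $(nm+1)^d$ subcubes on which $v$ is constant. The indicator of a subcube has rank 1. □

## 5 Power indices and Chow parameters

The following algorithm specializes the learning algorithm for multiplicity automata [6]. That algorithm needs an equivalence oracle, which we implement with the two lists of coalitions.

**Proposition 5.1.** *Given $W^m$ and $L^M$, INFLUENCE can be solved in time polynomial in $n$, $m$, $|L^M|$ and $\rho(v)$.*

*Proof.* Identify coalitions with strings in $\{0,1\}^n$. For $0\le j\le n$, let $M_j$ be the matrix $(v(pq))$ with $p\in\{0,1\}^j$ and $q\in\{0,1\}^{n-j}$. We maintain an invertible submatrix $H_j$ of $M_j$, with rows $P_j$ and columns $Q_j$. Initially $P_j$ and $Q_j$ each contain only the all-ones string, so $H_j=(1)$. The matrices $H_0$ and $H_n$ can never grow, since $M_0$ and $M_n$ have rank 1. For $b\in\{0,1\}$ define
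$$T_j(b)=\big(v(pbq)\big)_{p\in P_{j-1},\,q\in Q_j}\,H_j^{-1},\qquad h(x)=T_1(x_1)\cdots T_n(x_n).$$
The product $h(x)$ is a scalar.

*Updating.* Suppose that $h(x)\ne v(x)$. Consider the column vectors $\beta_j=(v(p\,x_{j+1}\cdots x_n))_{p\in P_j}$. Since $\beta_0=v(x)$ and $\beta_n=1$, some $j$ has $\beta_{j-1}\ne T_j(x_j)\beta_j$. Thus some $p\in P_{j-1}$ satisfies
$$v(p\,x_j\cdots x_n)-\big(v(p\,x_j\,q)\big)_{q\in Q_j}H_j^{-1}\beta_j\ne0.$$
The left side is the Schur complement obtained by adjoining row $px_j$ and column $x_{j+1}\cdots x_n$ to $H_j$. The enlarged matrix is therefore invertible, and it becomes the new $H_j$. There can be at most $n\rho(v)$ updates.

*Testing.* In a subcube, let $B_j\subseteq\{0,1\}$ be the set of values allowed at position $j$. The sums of $h$ and of $h^2$ over the subcube are
$$\prod_{j=1}^n\sum_{b\in B_j}T_j(b)\qquad\text{and}\qquad\prod_{j=1}^n\sum_{b\in B_j}T_j(b)\otimes T_j(b).$$
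We can thus compute the sum of $(h-1)^2$ over the supersets of each MWC, and the sum of $h^2$ over the subsets of each maximal losing coalition. If all these sums vanish, then $h=v$. Otherwise fix the positions one at a time, keeping a positive sum. This produces an $x$ with $h(x)\ne v(x)$, and we update.

*Counting.* Once $h=v$, the polynomial $\prod_j\sum_{b\in B_j}\xi^bT_j(b)$ counts the winning coalitions in a subcube by size. Let $a_{i,s}$ and $b_{i,s}$ count those of size $s$ that contain and omit $i$, respectively. Then $c_{i,s}=a_{i,s}-b_{i,s-1}$, and all the required quantities follow.

Each $T_j(b)$ is an integer matrix divided by the determinant of a 0/1 matrix of order at most $\rho(v)$. All numbers in the computation therefore have polynomially many bits. □

We can now prove the main theorem.

**Theorem 5.2.** *There is an algorithm which, given only $(N,W^m)$, solves INFLUENCE for every simple game. On games of dimension $d$ it takes time*
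$$(nm)^{O(1+\log d)}.$$
*On intersections of $d$ linear games it takes time $(nm)^{O(d)}$.*

*Proof.* Run Algorithm 1 and then the algorithm of Proposition 5.1. The time bounds follow from Theorem 3.5 and Lemma 3.1, together with Theorem 4.3 in the first case and Proposition 4.4 in the second. □

By Corollary 3.6, the first bound also holds for a MWVG with $d$ components given on its own, up to a factor polynomial in its size. With both representations available, the dimension leaves the exponent altogether.

**Theorem 5.3.** *Suppose that a game of dimension $d$ is given by $W^m$ together with either $L^M$ or any MWVG. Then INFLUENCE can be solved in time $2^{O(d)}$ times a polynomial in the input size. If $d\le K\log m$ with $K\ge2$, the factor $2^{O(d)}$ can be replaced by $m^{O(\log K)}$.*

*Proof.* If necessary, obtain $L^M$ by Lemma 3.1. Then apply Proposition 5.1 and Theorem 4.3. For the last assertion, put $\lambda=\lfloor\log m\rfloor$. Then $d\le2K\lambda$, so
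$$\binom{d+\lambda}{\lambda}\le\big(e(2K+1)\big)^\lambda=m^{O(\log K)}.\qquad\square$$

Small blocking coalitions give another tractable class. The *dividend* of a coalition $U$ is
$$\Delta_v(U)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}v(S),\qquad\text{so that}\qquad v(S)=\sum_{U\subseteq S}\Delta_v(U).$$
Kirsch and Langner [19] express power indices by inclusion–exclusion over all unions of MWCs. For this class, only unions of boundedly many MWCs survive cancellation. The width reduction in the proof is the one used for decision trees in [8].

**Proposition 5.4.** *Suppose that every minimal blocking coalition has at most $k$ players. Then every coalition with nonzero dividend is a union of at most $k$ MWCs.*

*Proof.* After restricting to the coalition in question, it suffices to prove the following. Let $g(S)=1$ exactly when $S\subseteq U$ meets every member of a family $\mathcal C$ of sets of size at most $k$. If $\Delta_g(U)\ne0$, then $U$ is a union of at most $k$ minimal winning sets of $g$.

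If $k=0$, then $g$ is constant, and so $U=\emptyset$. Let $k\ge1$. Since $g$ is not identically zero, it has a minimal winning set $X$. For $A\subseteq X$, define $g_A(B)=g(A\cup B)$ on $U\setminus X$. Then
$$\Delta_g(U)=\sum_{A\subseteq X}(-1)^{|X\setminus A|}\Delta_{g_A}(U\setminus X),$$
so some $A$ has $\Delta_{g_A}(U\setminus X)\ne0$.

The function $g_A$ is defined by the sets $C\setminus X$ with $C\in\mathcal C$ and $C\cap A=\emptyset$. These have size at most $k-1$, because $X$ meets every $C$. By induction, $U\setminus X$ is a union of at most $k-1$ minimal winning sets $B$ of $g_A$. For each such $B$, the set $A\cup B$ contains a minimal winning set $X_B$ of $g$, and the minimality of $B$ gives $X_B\setminus X=B$. Thus $U$ is the union of $X$ and the sets $X_B$. □

**Corollary 5.5.** *Given $W^m$ and a bound $k$ on the sizes of the minimal blocking coalitions, INFLUENCE can be solved in time $m^{2k}\operatorname{poly}(n)$.*

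*Proof.* List the at most $m^k$ unions of between 1 and $k$ MWCs, in order of size. Compute their dividends from $\Delta_v(U)=1-\sum_{U'\subsetneq U}\Delta_v(U')$, summing over listed sets. Then
$$|W|=\sum_U2^{n-|U|}\Delta_v(U),\quad \eta_i=\sum_{U\ni i}2^{n-|U|}\Delta_v(U),\quad \phi_i=\sum_{U\ni i}\frac{\Delta_v(U)}{|U|},$$
and $|W_i|=(|W|+\eta_i)/2$. □

For example, let a coalition win when its complement is a clique of a given non-complete graph. Then $k=2$. Hence all cliques of a graph can be counted in polynomial time from the list of its maximal cliques.

## 6 Lower bounds

ETH asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. We use the following consequence [16]: there is an $\varepsilon>0$ such that the minimum size of a vertex cover in a graph with $\mu$ edges cannot be computed in time $O(2^{\varepsilon\mu})$. Fix such an $\varepsilon$. Constants in this section may depend on it.

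Let $\Pi$ be any one of three tasks: computing $|W|$, computing the Banzhaf value of a given player, or computing the Shapley-Shubik index of a given player. The input to $\Pi$ consists of $W^m$, $L^M$ and the MWVG having one component for each minimal blocking coalition. Lower bounds for this input apply also to $W^m$ alone.

The reduction combines the iterated AND-OR formula studied in [18] with block interpolation [12].

**Lemma 6.1.** *There is a constant $\gamma\ge2$ with the following property. Let $G$ have $\mu$ edges and no isolated vertices. Let $w$ be a power of two and $t$ a positive integer with $\mu\le tw^2\le4\mu$. The minimum size of a vertex cover of $G$ can be found using $2^{\varepsilon\mu/4}\operatorname{poly}(\mu)$ calls to $\Pi$, with $2^{O(wt)}\operatorname{poly}(\mu)$ further time per call. Each game called has*

1. *$O(\mu)$ players;*
2. *between $2^t$ and $2^{4wt}$ MWCs;*
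3. *at most $\gamma^wt$ minimal blocking coalitions, each of size at most $2w$.*

*Proof.* Let $\Phi_1$ be a variable, and let
$$\Phi_{2w}=(\Phi_w\vee\Phi_w)\wedge(\Phi_w\vee\Phi_w),$$
where the four copies use disjoint variables. By induction, $\Phi_w$ has $w^2$ variables, a DNF with $4^{w-1}$ terms of size $w$, and a CNF with $2^{w-1}$ clauses of size $w$. Also by induction, the dividend of its full set of variables is $\pm1$, since $f\wedge g=fg$ and $f\vee g=f+g-fg$.

*The game.* Repeat edges of $G$ until there are $tw^2$ of them. Assign the edges bijectively to the variables of a conjunction of $t$ disjoint copies of $\Phi_w$. Replace the variable of an edge $f=\{x,y\}$ by $p_f\wedge(x\vee y)$, where $p_f$ is a new player. This defines a game $g$ on the vertices and the players $p_f$, at most $3tw^2$ players in all.

For a set $C$ of vertices,
$$\sum_P(-1)^{tw^2-|P|}g(C\cup P)=\begin{cases}\sigma&\text{if }C\text{ is a vertex cover},\\0&\text{otherwise},\end{cases}\tag{3}$$
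where $P$ ranges over sets of players $p_f$ and $\sigma=\pm1$ is independent of $C$. Indeed, for a cover the sum is the dividend of the full set of variables of the conjunction. If an edge $f$ is uncovered, then $p_f$ is irrelevant and the terms cancel in pairs.

*Interpolation.* Choose a constant $b$ with $12\log(b+1)/b\le\varepsilon/4$. Divide the players into blocks $B_1,\dots,B_s$ of size at most $b$, keeping the vertices separate from the players $p_f$, with $s\le12\mu/b+2$. Put
$$Z(\xi_1,\dots,\xi_s)=\sum_{S}g(S)\prod_i\xi_i^{|B_i\setminus S|}.$$
Substitute $-1$ on the blocks of players $p_f$, and a common variable $\xi$ on the vertex blocks. By (3), the result is $\sigma\sum_C\xi^{|V(G)\setminus C|}$, summed over vertex covers. So it suffices to find $Z$.

For $r\in\{1,\dots,b+1\}^s$, replace each player of $B_i$ by a conjunction of $r_i$ new players. Then conjoin $t$ disjoint clauses, each on two further new players. The resulting game $g_r$ has exactly
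$$3^t\,Z(2^{r_1}-1,\dots,2^{r_s}-1)$$
winning coalitions. The degree of $Z$ in each variable is at most $b$. Interpolating one variable at a time recovers $Z$ from these $(b+1)^s=O(2^{\varepsilon\mu/4})$ counts, with polynomial work per count.

*Recovering the counts.* Let $g_r$ have $n_0$ players. As in [3, 4], add $j+1$ new players who must belong to every winning coalition. For $j=0$, the Banzhaf value of the new player is $|W(g_r)|$. For any $j$, the Shapley-Shubik index of a new player is
$$\int_0^1\xi^jf(\xi)\,d\xi,\qquad f(\xi)=\sum_{S\in W(g_r)}\xi^{|S|}(1-\xi)^{n_0-|S|}.$$
The values for $j=0,\dots,n_0$ determine $f$, because the Hilbert matrix is invertible. They therefore determine $|W(g_r)|=2^{n_0}f(1/2)$.

*Sizes.* All games called have $O(tw^2)$ players. Expanding $g$ gives at most $(4^w2^w)^t$ terms. Substituting conjunctions and adding compulsory players do not change the number of MWCs, while the $t$ extra clauses multiply it by $2^t$. This proves (1) and (2).

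After substitution, each expression $p_f\wedge(x\vee y)$ has a CNF with at most $2(b+1)^2$ clauses of size at most 2. Each game therefore has a CNF with at most $t(2b+2)^{2w}+O(tw^2)$ clauses of size at most $2w$. This proves (3). Expanding the formulas and discarding nonminimal sets produces all three representations within the stated time. □

**Theorem 6.2.** *Assume ETH. There is a $\delta>0$ such that each task $\Pi$ satisfies the following.*

1. *There is no constant $c$ for which $\Pi$ can be solved on all simple games in time $O((nm)^{c+\delta\log d})$, where $d$ is the dimension.*
2. *For every sufficiently large constant $K$, $\Pi$ cannot be solved in time $m^{\delta\log K}\operatorname{poly}(n)$ on games of dimension at most $K\log m$.*
3. *For every sufficiently large constant $k$, $\Pi$ cannot be solved in time $m^{\delta k}\operatorname{poly}(n)$ on games whose minimal blocking coalitions have at most $k$ players.*

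*Proof.* In each case we show that such an algorithm lets us prepare and answer each call of Lemma 6.1 in time $2^{\varepsilon\mu/4}\operatorname{poly}(\mu)$. Vertex cover is then solved in time $2^{\varepsilon\mu/2}\operatorname{poly}(\mu)$, a contradiction.

For (1), take $t=1$ and let $w$ be the least power of two with $w^2\ge\mu$. Then $d\le\gamma^w$, and $nm\le2^{5w}$ for large $\mu$. A call takes time at most $2^{20\delta\mu\log\gamma+O(\sqrt\mu)}$, which suffices when $\delta$ is small.

For (2), let $w$ be the largest power of two with $\gamma^w\le K$. For (3), let it be the largest with $2w\le k$. In both cases take $\mu\ge w^2$ and $t=\lceil\mu/w^2\rceil$. The games called lie in the required class, since $t\le\log m$. Preparing a call takes time $2^{O(\mu/w)}\operatorname{poly}(\mu)$, which suffices once $K$ or $k$ is large. Finally, $m^w\le2^{16\mu}$, while $\log K\le2w\log\gamma$ in (2) and $k\le4w$ in (3). So a sufficiently small $\delta$, independent of $K$ and $k$, bounds the time to answer the call as required. □

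In particular, under ETH, Theorem 5.3 cannot be extended to a polynomial algorithm for dimension at most $K(m)\log m$ with $K(m)\to\infty$.

## 7 Conclusion

Table 1 collects the bounds for INFLUENCE. In each of its first three rows, Theorem 6.2 shows that under ETH the displayed exponent has the right order of growth.

**Table 1: Summary of results**

| Games | Input | Time |
|---|---|---|
| All games, $d$ the dimension | $W^m$ | $(nm)^{O(1+\log d)}$ |
| Dimension at most $K\log m$, $K\ge2$ | $W^m$, and $L^M$ or a MWVG | $m^{O(\log K)}\cdot\operatorname{poly}(\text{input})$ |
| Minimal blocking coalitions of size at most $k$ | $W^m$ and $k$ | $m^{2k}\cdot\operatorname{poly}(n)$ |
| Dimension $d$ | $W^m$, and $L^M$ or a MWVG | $2^{O(d)}\cdot\operatorname{poly}(\text{input})$ |
| Intersections of $d$ linear games | $W^m$ | $(nm)^{O(d)}$ |

Two questions remain open. The dimension of our hard instances grows with their size, so we have not excluded a running time $f(d)\operatorname{poly}(n,m)$ from $W^m$ alone. By Theorem 5.3, it would suffice to list $L^M$ within that time. We also do not know whether the exponent in the last row can be reduced to $O(1+\log d)$. By Theorem 3.5, this would follow from a corresponding improvement of the rank bound in Proposition 4.4.
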